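# The Critical Test Length of the Joint MLE in Large-Scale Latent Attribute Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint maximum likelihood estimator (MLE) is used to learn the Q-matrix and the attribute profiles of the DINA model when the number of attributes $K$ is large. We ask how the number of items $J$ must grow with $K$ for it to be consistent. Under correct specification, and however large the sample, the joint MLE can be inconsistent until $J$ is of order $K^2$. It discards a true attribute and invents a common prerequisite, which lets it fit the lucky guesses of weak subjects. We give conditions for this failure and for exact recovery of the Q-matrix. For standard populations they match up to constants. When the attributes are thresholded Gaussians with correlation $\rho$, the critical length is $K^{1+\rho}(\log K)^{1/2-\rho}$. The failure belongs to the estimator: in balanced designs, a bound on the column sums of the Q-matrix restores recovery whenever $J/(K\log K)\to\infty$.

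## 1 Introduction

**Latent Attribute Models with Many Attributes.** The DINA model (Junker and Sijtsma, 2001) explains the binary responses of $N$ subjects to $J$ items by $K$ binary attributes. A matrix $\mathbf A$ records who masters which attribute, and a matrix $\mathbf Q$ records which attributes each item requires. The marginal likelihood sums over $2^K$ profiles. Gu and Xu (2023a) avoid this sum by maximizing the joint likelihood over $\mathbf A$, $\mathbf Q$ and the item parameters. Liu, Xu and Gu (2026) use a version of that estimator to evaluate language models, with $K=28$ and $J=903$.

**The Joint MLE and the Length of a Test.** Joint estimation is typically inconsistent when each subject supplies boundedly many observations (Neyman and Scott, 1948; Bryant and Williamson, 1978). Long tests remove the problem in the Rasch model (Haberman, 1977), in factor models (Chen, Li and Zhang, 2020) and in latent class models (Zeng, Gu and Xu, 2023). They also give consistent diagnostic classification when $\mathbf Q$ is known (Chiu et al., 2016; Cui, Liu and Xu, 2025).

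For unknown $\mathbf Q$ and diverging $K$, the best guarantee we know for the DINA joint MLE is Theorem 1 of Gu and Xu (2023a), on which Liu, Xu and Gu (2026) also rely. It assumes $N\ge 2^K$. Its bounds vanish only if $J\gg K^3$ for the profiles and $J\gg 4^K$ for $\mathbf Q$. Recent results on identifiability (Lin and Xu, 2026) and on spectral estimation of additive models (Gu, Huang and Xu, 2026) do not concern this estimator.

Yet $O(\log N)$ items per attribute classify every subject correctly once $\mathbf Q$ and the item parameters are known. One might therefore expect the joint MLE to be consistent as soon as classification is easy. We show that it is not.

**Our Contributions.**

1. We identify a new source of inconsistency. The joint MLE can misestimate a constant fraction of the profiles and of the rows of $\mathbf Q$, even when the number of items per attribute grows polynomially in $K$.
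2. We determine when this happens. With $m$ items per attribute, the deciding quantity is $K/m$ times the fraction of subjects whose mastery rate is $O(1/m)$. Under our assumptions, a length of order $K^2$ always gives exact recovery of $\mathbf Q$, and this order cannot be lowered.
3. We show that a bound on the column sums of the fitted Q-matrix removes the problem.

Section 2 gives the setup, Section 3 the main results, and Section 4 the constrained estimator. Section 5 concludes. All proofs are in the Supplement.

## 2 Setup

**General Formulation and Examples.** Let $S_j=\{k:q_{jk}=1\}$, and define the ideal response $\xi_{ij}=\prod_{k\in S_j}a_{ik}$. Given $\mathbf A$, the responses $r_{ij}$ are independent Bernoulli variables, with mean $\theta_j^+$ if $\xi_{ij}=1$ and $\theta_j^-$ otherwise. Item $j$ is *pure* for attribute $k$ if $S_j=\{k\}$.

We take the $a_{ik}$ to be independent with $\mathbb P(a_{ik}=1)=p_{ik}\in[0,1]$. The $p_{ik}$ are unknown and are not used in estimation. They may vary over subjects, so attributes may be strongly dependent in the population. In the following examples $p_{ik}=p_i$, the $p_i$ are i.i.d., and we condition on them.

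**Example 1 (Novices).** With probability $\omega\in(0,1)$ a subject is a novice, with $p_i=0$. Otherwise $p_i=1/2$.

**Example 2 (Beta mastery rates).** Here $p_i\sim\mathrm{Beta}(\alpha,\beta)$.

**Example 3 (Correlated Gaussian attributes).** Let $a_{ik}=I(\sqrt\rho\,z_i+\sqrt{1-\rho}\,e_{ik}>0)$, with independent standard normal $z_i,e_{ik}$ and $0<\rho<1$. This is a common simulation model (e.g., Chen et al., 2015).

## 3 The Joint MLE and Its Statistical Properties

**Definition of the Joint MLE.** A *fit* is a pair of binary matrices $(\tilde{\mathbf A},\tilde{\mathbf Q})$ of sizes $N\times K$ and $J\times K$. It has row supports $\tilde S_j$ and ideal responses $\tilde\xi_{ij}=\prod_{l\in\tilde S_j}\tilde a_{il}$. With $g(r;\theta)=\theta^r(1-\theta)^{1-r}$, its log-likelihood is

$$
L(\tilde\xi)=\sum_{j=1}^J L_j(\tilde\xi),\qquad L_j(\tilde\xi)=\max_{0\le u\le v\le1}\sum_{i=1}^N\log g\big(r_{ij};\,u+(v-u)\tilde\xi_{ij}\big).
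$$

A joint MLE $(\hat{\mathbf A},\hat{\mathbf Q})$ is any fit maximizing $L$. As in Remark 1 of Gu and Xu (2023a), the fitted Q-matrix is unconstrained.

**A Fit That Beats the Truth.** Let $Z$ be a set of weak subjects, and choose one pure item $j(k)$ for each $k<K$. The *gated fit* is

$$
\begin{aligned}
&\tilde a_{iK}=I(i\notin Z),\qquad
\tilde a_{ik}=\begin{cases}a_{ik},&i\notin Z,\\ r_{i,j(k)},&i\in Z,\end{cases}\quad(k<K),\\
&\tilde S_{j(k)}=\{k\},\qquad \tilde S_j=S_j\cup\{K\}\ \text{ for all other items}.
\end{aligned}\tag{1}
$$

Attribute $K$ is given up and turned into a prerequisite. For a subject in $Z$, the missing prerequisite explains the failures on almost all items. That subject's other $K-1$ attributes are then free to copy noise. The cost concerns the items of one attribute, while the gain is collected from all the others.

For illustration, take Example 1 with $\omega=1/2$, $\theta_j^+=0.8$, $\theta_j^-=0.2$, and exactly $m$ items per attribute, all pure. Let $Z$ be the novices. Use $(u,v)=(0.2,0.5)$ for the items of attribute $K$ and the true parameters elsewhere. Per subject, the expected log-likelihood exceeds that of the truth by about $0.139(K-1)-0.096m$. This is positive for $K=30$ and $J=900$.

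**Theoretical Properties of the Joint MLE.** Fix constants $\kappa\in(0,1/2)$ and $K_0\ge1$.

**Assumption 1.** For all $j$, $\kappa\le\theta_j^-$, $\ \theta_j^+\le1-\kappa$, and $\theta_j^+-\theta_j^-\ge\kappa$.

**Assumption 2.** For all $j$, $1\le|S_j|\le K_0$. Each attribute has at least $m$ pure items, and $J\le mK/\kappa$.

**Assumption 3.** There is a set $O$ of at least $\kappa N$ subjects with $\kappa\le p_{ik}\le1-\kappa$ for all $i\in O$ and all $k$.

Assumption 2 says that $J\asymp mK$. Assumption 3 leaves the subjects outside $O$ arbitrary and allows $2^K\gg N$. Throughout, we consider sequences of models satisfying these assumptions with

$$
K\ge2,\qquad m/\log K\to\infty,\qquad J\le N.\tag{2}
$$

There is no upper bound on $N$. Constants $c,C>0$ depend only on $\kappa$ and $K_0$. For two such constants $c_*\le C_*$, fixed in the proofs, define

$$
f_0=\frac1N\#\Big\{i:\max_kp_{ik}\le\frac{c_*}m\Big\},\qquad
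f_1=\frac1N\#\Big\{i:\min_kp_{ik}\le\frac{C_*}m\Big\}.
$$

Both measure the fraction of subjects with mastery rates of order $1/m$ or less.

**Theorem 1 (Inconsistency).** *Suppose $Kf_0\ge Cm$. With probability tending to one, every joint MLE satisfies the following under every permutation of the fitted attributes.*

*(a) Some column of $\mathbf A$ differs from every column of $\hat{\mathbf A}$ in at least $cN$ entries. Hence $N^{-1}\sum_iI(\hat{\boldsymbol a}_i\ne\boldsymbol a_i)\ge c$.*

*(b) $J^{-1}\sum_jI(\hat{\boldsymbol q}_j\ne\boldsymbol q_j)\ge c\,f_0/f_1$.*

*(c) If $f_1\le\Lambda f_0$ for a constant $\Lambda$, then $(NK)^{-1}\sum_{i,k}I(\hat a_{ik}\ne a_{ik})\ge c_\Lambda f_0$, where $c_\Lambda>0$ also depends on $\Lambda$.*

*The same holds for every fit whose log-likelihood is within $Nm$ of the maximum.*

**Theorem 2 (Exact recovery).** *Suppose $Kf_1\le cm$. With probability tending to one, every joint MLE satisfies, up to a permutation of the attributes,*

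$$
\hat{\mathbf Q}=\mathbf Q,\qquad \sum_{i,k}I(\hat a_{ik}\ne a_{ik})\le2NKe^{-cm}.\tag{3}
$$

*In particular, $\hat{\mathbf A}=\mathbf A$ if also $m\ge C\log N$.*

Since $f_1\le1$, Theorem 2 applies to every population once $J\ge CK^2$. In the examples, the two theorems meet.

**Corollary 1 (Critical test length).** *Let $K\to\infty$ and define $J^*$ as follows.*

| Population | $J^*$ |
|---|---|
| Example 1 | $K^2$ |
| Example 2 | $K^{1+1/(1+\alpha)}$ |
| Example 3 | $K^{1+\rho}(\log K)^{1/2-\rho}$ |

*With constants that may also depend on the population, the following hold with probability tending to one. If $J\ge CJ^*$, then (3) holds. If $J\le cJ^*$, then a fraction at least $c$ of the profiles, and of the rows of $\mathbf Q$, are estimated incorrectly.*

**Remark 1 (Comparison with the earlier guarantee).** In Example 1 with $N\ge K^22^K$, Chernoff's bound shows that with probability tending to one every profile has frequency at least $(1-\omega)2^{-K-1}$. All assumptions of Theorem 1 of Gu and Xu (2023a) then hold. For $J\le cK^2$ the estimator is nevertheless inconsistent, and by part (c) it gets a constant fraction of all entries of $\mathbf A$ wrong. There is no contradiction, because their bounds do not vanish in this range. Theorem 2 replaces their orders $K^3$ and $4^K$ by the optimal order $K^2$. The assumptions are not nested: theirs allow a fully deterministic $\mathbf A$, vanishing item gaps and $J>N$.

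**Remark 2 (Modifications that do not help).** The proof of Theorem 1 uses a single competitor, the gated fit, whose row sums are at most $K_0+1$. Restricting the row sums to $K_0+1$ therefore does not help. Neither does a penalty whose range is at most $Nm$. This includes entrywise priors on $\mathbf Q$ with log-odds bounded by $b$, as in Liu, Xu and Gu (2026), once $N\ge bK^2/\kappa$.

## 4 A Column-Constrained Joint MLE

The gated fit needs one attribute that is required by very many items. We therefore maximize $L$ over the fits in which every column of $\tilde{\mathbf Q}$ has at most $d$ ones.

**Theorem 3.** *Suppose every column of $\mathbf Q$ has at most $d$ ones and $df_1\le cm^2$. With probability tending to one, every column-constrained joint MLE satisfies (3), up to a permutation of the attributes.*

Suppose the design is balanced, in the sense that each attribute is required by $O(J/K)$ items. The choice $d=(J/K)^{3/2}$ then eventually admits the true $\mathbf Q$, and $d=o(m^2)$. Hence (3) holds throughout the regime (2), for every population satisfying Assumption 3. For such designs the parameters are estimable in the whole range where Theorem 1 applies.

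## 5 Discussion

The test length needed by the joint MLE is governed by the weakest subjects. In Example 3, stronger latent dependence produces more of them and raises the exponent of $K$ from near one to near two. The failure is hard to see in the fitted ideal responses, since inequality (S.7) below shows that only an $O(1/m)$ fraction of them are wrong. By duality (Chen et al., 2015), the DINO model has the same problem with subjects who possess nearly every attribute.

Our thresholds are determined up to constant factors, and the exact constants remain open. Our results concern global and near-global maximizers. We have not analyzed which fit a local search algorithm reaches.

## Supplement: Technical Proofs

### S.1 Notation and Outline

All inequalities are for sufficiently late models in the sequence, and $o(\cdot)$ is uniform over fits. By (2), $K\le N/m=o(N)$. Let $h$ be the binary entropy in nats, so that $\binom nv\le e^{nh(v/n)}$. Fix a set $E_k$ of exactly $m$ pure items for each attribute $k$.

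Put $\delta=\kappa^{K_0+2}/(4K_0)$. A constant $\eta\in(0,\delta]$ and an integer $s_*>K_0$ are fixed in the proof of Lemma 3. By Hoeffding's inequality, with probability at least $1-2^{1+2^{s_*}}(K+1)^{s_*}e^{-2N^{1/3}}\to1$,

$$
\Big|\#\{i\in O:\boldsymbol a_i\in\mathcal E\}-\sum_{i\in O}\mathbb P(\boldsymbol a_i\in\mathcal E)\Big|\le N^{2/3}\tag{S.1}
$$

for every event $\mathcal E$ that depends on at most $s_*$ attributes. We work on this event.

For a fit, let $D_j=\#\{i:\tilde\xi_{ij}\ne\xi_{ij}\}$ and $D=\sum_jD_j$. Item $j$ is *good* if $D_j\le\eta N$ and *bad* otherwise. It *uses* column $l$ if $l\in\tilde S_j$.

Column $l$ *matches* attribute $k$ if $\tilde a_{il}\ne a_{ik}$ for at most $\delta N$ subjects in $O$. By (S.1), two true columns differ on more than $2\delta N$ subjects in $O$, so no column matches two attributes. Let $M$ be the set of matched attributes and $t=K-|M|$. For each $k\in M$, choose the matching column that is closest to the true column over all $N$ subjects, and give it the label $k$. The other $t$ columns are *spare*. We will use two facts.

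**(F1)** *A good item $j$ uses no column $k\in M\setminus S_j$.* At least $(\kappa^{K_0+2}-o(1))N$ subjects in $O$ master $S_j$ and lack $k$. If $j$ used column $k$, all but $\delta N$ of them would be errors.

**(F2)** *If $t=0$, every good item has $\tilde S_j=S_j$.* By (F1), $\tilde S_j\subseteq S_j$. Suppose $k\in S_j$ were omitted. At least $(\kappa^{K_0+1}-o(1))N$ subjects in $O$ master $S_j\setminus\{k\}$ and lack $k$, and all but $K_0\delta N$ of them would be errors.

The next three lemmas are proved in Section S.4. The first uses the weighted union bound for Hellinger affinities of Barron and Cover (1991). A sub-probability is a nonnegative function with total mass at most one.

**Lemma 1.** *There is a constant $c_1>0$ with the following property. Let $\pi$ be a sub-probability on binary $N\times J$ matrices, which may depend on $\mathbf A$ but not on the responses. With probability tending to one, for all $\tilde\xi$,*

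$$
\tfrac12\{L(\tilde\xi)-L(\xi)\}+c_1D\le\log\{1/\pi(\tilde\xi)\}+\sqrt m .
$$

**Lemma 2.** *Let $\pi$ be a nonrandom sub-probability on a finite set of matrices $w\in[0,1]^{N\times K}$. With probability tending to one, for all $w$ in this set,*

$$
\sum_{i,k}w_{ik}p_{ik}\le2\Big[\sum_{i,k}w_{ik}a_{ik}+\log\{1/\pi(w)\}+\sqrt N\Big].
$$

**Lemma 3.** *There is a constant $C_2$ such that, with probability tending to one, every fit satisfies $t\le C_2D/(Nm)$.*

We specify each $\pi$ by a sampling procedure. The *cost* of a step is minus the logarithm of the probability that it produces the required outcome.

**Outline.** Step 1 bounds the effect of the spare columns. Step 2 finds the entries of $\tilde{\mathbf A}$ that they leave free. Step 3 shows that, apart from a small remainder, only free entries with small $p_{ik}$ can raise the likelihood. The theorems follow by counting these entries.

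### S.2 A Likelihood Bound for All Fits

**Step 1.** Item $j$ is *blocked* for subject $i$ if it uses a spare column $l$ with $\tilde a_{il}=0$. Let $w_{ik}$ be the fraction of $E_k$ that is blocked for $i$. With probability tending to one, every fit satisfies

$$
\sum_{i,k}w_{ik}p_{ik}\le CD/m.\tag{S.2}
$$

If $t=0$, then $w=0$ and this is trivial. Otherwise, generate $w$ by drawing $t$ with probability $2^{-t}$ and then drawing the spare columns of $\tilde{\mathbf A}$ and $\tilde{\mathbf Q}$ uniformly. The cost is at most $2tN$. A blocked item of $E_k$ is an error when $a_{ik}=1$, so $\sum w_{ik}a_{ik}\le D/m$. Lemmas 2 and 3 now give (S.2).

For $k\in M$, call $j\in E_k$ *regular* if it is good and uses column $k$, and *irregular* otherwise. By (F1), a good irregular item uses only spare columns, so it is blocked whenever $\tilde\xi_{ij}=0$. By (S.1), this happens for at least $\kappa^2N/2$ subjects in $O$. Such an item thus contributes at least $\kappa^3N/(2m)$ to the left side of (S.2). There are at most $D/(\eta N)$ bad items, so

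$$
\#\{\text{irregular items}\}\le CD/N.\tag{S.3}
$$

**Step 2.** Call $(i,k)\in[N]\times M$ *loose* if $w_{ik}>1/2$ or if more than $m/4$ items of $E_k$ are irregular. For a pair that is not loose, at least $m/4$ items of $E_k$ are regular and unblocked. By (F1), they satisfy $\tilde\xi_{ij}=\tilde a_{ik}$. Hence at most $4D/m$ pairs that are not loose have $\tilde a_{ik}\ne a_{ik}$.

Define

$$
\mathcal U=\{(i,k)\in[N]\times M:\ w_{ik}>1/2,\ p_{ik}\le C_*/m\}.
$$

Let $U=|\mathcal U|$, and let $W$ be the number of pairs in $\mathcal U$ with $\tilde a_{ik}\ne a_{ik}$. At most $Nf_1$ subjects occur in $\mathcal U$. By (S.2) and (S.3), the number of loose pairs outside $\mathcal U$ is at most $CD/C_*+CD/m$, where $C$ does not depend on $C_*$. Fix $C_*\ge1$ so large that the first term is at most $c_1D/8$.

**Step 3.** Put $\lambda=e^{-c_1m/16}$. Given $\mathbf A$, generate a fit as follows.

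1. Draw $t\ge0$ with probability $2^{-t-1}$. If $t=0$, start from $\tilde{\mathbf Q}=\mathbf Q$. Otherwise draw uniformly the set $M$, the spare columns of both matrices, and for each item a subset of $S_j\cap M$ for it to use. By (F1) and (F2), this can produce the rows of all good items. By Lemma 3, the cost is at most $\log2+CtN=\log 2+o(D)$.
2. Draw the number $b$ of bad items with probability $2^{-b-1}$. Draw their indices uniformly, and overwrite their rows of $\tilde{\mathbf Q}$ uniformly. The cost is at most $\log2+b(\log J+K+1)=\log2+o(D)$. The loose pairs and the set $\mathcal U$ are now determined.
3. Draw $\tilde a_{ik}$ uniformly at the loose pairs outside $\mathcal U$. The cost is at most $c_1D/8+o(D)$.
4. Draw $W$ uniformly from $\{0,\dots,U\}$, and then draw uniformly the $W$ pairs in $\mathcal U$ at which $\tilde a_{ik}\neq a_{ik}$. The cost is at most $\log(U+1)+Uh(W/U)$, read as zero if $U=0$.
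5. At each remaining pair, flip $a_{ik}$ independently with probability $\lambda/(1+\lambda)$. The cost is at most $(4D/m)\log(1/\lambda)+NK\lambda=c_1D/4+NK\lambda$.

Let $\pi$ be the resulting law of $\tilde\xi$. Lemma 1 shows that, with probability tending to one, every fit satisfies

$$
\tfrac12\{L(\tilde\xi)-L(\xi)\}+\tfrac12c_1D\le\log(U+1)+Uh(W/U)+R_N,\tag{S.4}
$$

where $R_N=NK\lambda+\sqrt m+2$. By (2), $R_N=o(N)$.

### S.3 Proofs of the Main Results

**Proof of Theorems 2 and 3.** Theorem 2 is the case $d=J$ of Theorem 3, since $J\le mK/\kappa$.

Each spare column is used by at most $d$ items, so $\sum_kw_{ik}\le td/m$ for every $i$. By Lemma 3,

$$
U\le Nf_1\cdot\frac{2td}m\le2C_2\,\frac{df_1}{m^2}\,D.
$$

If $df_1/m^2\le c_1/(16C_2)$, then $2U\le c_1D/4$. The right side of (S.4) is at most $2U+R_N$. The truth is feasible, so a maximizer has $L(\tilde\xi)\ge L(\xi)$, and therefore $D\le4R_N/c_1=o(N)$.

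It follows that $t=0$ and that all items are good. By (F2), $\hat{\mathbf Q}=\mathbf Q$. Each wrong entry of $\hat{\mathbf A}$ now causes $m$ errors on pure items. The number of wrong entries is thus at most $D/m\le NK\lambda+1/2$. Being an integer, it is at most $2NK\lambda$. Since $K\le N$, it is zero when $m\ge C\log N$. ∎

**Proof of Theorem 1.** Let $Z=\{i:\max_kp_{ik}\le c_*/m\}$ and $n_0=|Z|=Nf_0$. By hypothesis, $K\ge Cm$ and $n_0K\ge CNm$. Some attribute is required by at most $K_0J/K\le K_0m/\kappa$ items. Label it $K$ and form the gated fit (1). Use $u=v=1/2$ for the items that truly require $K$, and the true parameters for all other items. We compare its log-likelihood with the value $\ell_0$ at the true parameters.

*Items requiring $K$.* Each loses at most $N\log2$, so together they lose at most $K_0Nm/\kappa$. On all other items, only subjects in $Z$ are affected.

*The items $j(k)$.* For $i\in Z$ we have $\tilde\xi_{i,j(k)}=r_{i,j(k)}$, so nothing is lost. When $a_{ik}=0$ and $r_{i,j(k)}=1$, the gain is at least $\log(1+\kappa)\ge\kappa/2$. These $n_0(K-1)$ events are independent, each with probability at least $\kappa(1-c_*/m)$. With probability tending to one, the total gain is at least $\kappa^2n_0K/4$.

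*The remaining items.* The loss is at most $Y\log(1/\kappa)$, where $Y=\sum_{i\in Z}\sum_j\xi_{ij}$. We have $\mathbb EY\le c_*n_0K/\kappa$. Subjects are independent, so $\operatorname{Var}Y\le J\,\mathbb EY$. Since $J=o(n_0K)$, Chebyshev's inequality gives $Y\le2c_*n_0K/\kappa$ with probability tending to one. Fix $c_*\le 1$ so small that this loss is at most $\kappa^2n_0K/16$.

It remains to compare $\ell_0$ with $L(\xi)$. The Bernoulli divergence satisfies $\mathrm{KL}(x\|\theta)\le(x-\theta)^2/\{\theta(1-\theta)\}$. Applying this to the two class means of each item gives $\mathbb E\{L(\xi)-\ell_0\}\le2J\le2N$. Hence $0\le L(\xi)-\ell_0\le Nm$ with probability tending to one.

If $C$ is large enough, every fit within $Nm$ of the maximum therefore satisfies

$$
L(\tilde\xi)-L(\xi)\ge\frac{3\kappa^2}{16}n_0K-\Big(\frac{K_0}\kappa+2\Big)Nm\ge\frac{\kappa^2}8n_0K.\tag{S.5}
$$

Since $\log(U+1)+R_N=o(N)$, inequalities (S.4) and (S.5) give

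$$
\frac{\kappa^2}{32}n_0K+\frac{c_1}2D\le Uh(W/U)\le U.\tag{S.6}
$$

(a) By (S.6), $U>0$. Hence $t\ge1$, and some attribute is matched by no column.

(b) Let $K_1$ be the number of attributes occurring in $\mathcal U$. Then $U\le Nf_1K_1$, and (S.6) yields

$$
K_1\ge\frac{\kappa^2Kf_0}{32f_1},\qquad D\le\frac{2NK_1}{c_1}.\tag{S.7}
$$

For each of these attributes, more than $m/2$ items of $E_k$ use a spare column. By (S.3) and (S.7), at most $CK_1$ items are irregular. So at least $(m/2-C)K_1\ge mK_1/4$ pure items use two or more columns. Their rows are wrong under every permutation. Dividing by $J\le mK/\kappa$ proves (b).

(c) Here $U\le\Lambda n_0K$, and $Uh(W/U)$ is nondecreasing in $U$. By (S.6), $h\{W/(\Lambda n_0K)\}\ge\kappa^2/(32\Lambda)$. Hence $W\ge c_\Lambda'n_0K$ for some $c_\Lambda'>0$.

Under any permutation, the column assigned to $k\in M$ either matches $k$ or does not. In the first case it has at least as many errors as the column we labeled $k$. In the second it has more than $\delta N$ errors. The total number of errors is therefore at least $\delta W$. ∎

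**Proof of Corollary 1.** Let $F$ be the distribution function of $p_i$. In each example, $F(x)\asymp x^\alpha\{\log(1/x)\}^\nu$ as $x\downarrow0$. Example 1 has $\alpha=\nu=0$, and Example 2 has $\nu=0$.

In Example 3, put $\alpha=(1-\rho)/\rho$. Then $p_i=\Phi(z_i/\sqrt\alpha)$ and $F(x)=\Phi\{\sqrt\alpha\,\Phi^{-1}(x)\}$. With $z=-\Phi^{-1}(x)$, Mills' ratio gives $x\asymp e^{-z^2/2}/z$ and $F(x)\asymp x^\alpha z^{\alpha-1}$. So $\nu=(\alpha-1)/2$.

Thus $KF(c_*/m)/m$ and $KF(C_*/m)/m$ are both of order $Km^{-1-\alpha}(\log m)^\nu$. This is a large constant or more when $m\le cm^*$, and a small constant or less when $m\ge Cm^*$, where

$$
m^*=K^{1/(1+\alpha)}(\log K)^{\nu/(1+\alpha)}.
$$

In each example $J^*=Km^*$, and we know that $J\asymp mK$.

Finally, $Nf_0$ and $Nf_1$ are binomial, and $Nm/K\ge m^2\to\infty$. If $m\le cm^*$, both means diverge, so both counts are within a factor of two of their means with probability tending to one. Then $Kf_0\ge Cm$ and $f_1/f_0$ is bounded. If $m\ge Cm^*$, Chernoff's bound gives $Kf_1\le cm$ with probability tending to one. Assumption 3 holds by the law of large numbers, after decreasing $\kappa$ if necessary. Apply Theorems 1 and 2 conditionally on the $p_i$. ∎

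### S.4 Proofs of Technical Lemmas

**Proof of Lemma 1.** Condition on $\mathbf A$. By (S.1), both true classes $\{i:\xi_{ij}=0\}$ and $\{i:\xi_{ij}=1\}$ of every item have at least $\kappa'N$ subjects, where $\kappa'=\kappa^{K_0+1}/2$.

For a small constant $\tau$, let $\Omega_j$ be the event that the mean responses in these classes are within $\tau$ of $\theta_j^-$ and $\theta_j^+$. Hoeffding's inequality gives $\mathbb P(\bigcap_j\Omega_j)\to1$. With $c_1=\kappa'\kappa^2/16$, we claim that for each fixed $\tilde\xi$,

$$
\mathbb E\big[I(\Omega_j)\,e^{\{L_j(\tilde\xi)-L_j(\xi)\}/2}\big]\le e^{-c_1D_j}.\tag{S.8}
$$

We use the affinity bound $\sum_r\{g(r;x)g(r;y)\}^{1/2}\le e^{-(x-y)^2/2}$.

*Suppose $D_j\le\tau N$.* On $\Omega_j$, the means of the fitted classes are within $\tau'=2\tau/\kappa'$ of $\theta_j^-$ and $\theta_j^+$. For small $\tau$ they are ordered and lie in $[\kappa/2,1-\kappa/2]$, so they are the maximizing $(u,v)$.

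Bound $L_j(\xi)$ from below using the same $(u,v)$. Only the $D_j$ misfitted subjects contribute to the difference. Each contributes at most $4\tau'/\kappa$ plus the log-likelihood ratio of the wrong to the right member of $\{\theta_j^-,\theta_j^+\}$. The left side of (S.8) is therefore at most $\exp\{-(\kappa^2/2-2\tau'/\kappa)D_j\}$. This proves the claim for small $\tau$.

*Suppose $D_j>\tau N$.* The maximizing $(u,v)$ is a function of the two fitted class totals, so it lies in a fixed set of at most $(N+1)^2$ points. Fix one such point.

If $u<(\theta_j^-+\theta_j^+)/2<v$, every misfitted subject has a fitted mean at least $\kappa/2$ from its true mean. Otherwise, this holds for every subject in one of the true classes. In both cases it holds for at least $\kappa'D_j$ subjects. Bound $L_j(\xi)$ from below using the true parameters, and sum over $(u,v)$. The left side of (S.8) is at most $(N+1)^2e^{-\kappa'\kappa^2D_j/8}\le e^{-c_1D_j}$.

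Items are independent given $\mathbf A$, so (S.8) implies

$$
\mathbb E\Big[I\Big(\bigcap_j\Omega_j\Big)\sum_{\tilde\xi}\pi(\tilde\xi)\,e^{\{L(\tilde\xi)-L(\xi)\}/2+c_1D}\Big]\le1.
$$

Markov's inequality at level $e^{\sqrt m}$ completes the proof. ∎

**Proof of Lemma 2.** For $x\in[0,1]$ we have $\mathbb Ee^{-xa_{ik}}=1-p_{ik}(1-e^{-x})\le e^{-xp_{ik}/2}$. Hence $\sum_w\pi(w)\exp\{\sum_{i,k}w_{ik}(p_{ik}/2-a_{ik})\}$ has expectation at most one. Apply Markov's inequality at level $e^{\sqrt N}$. ∎

**Proof of Lemma 3.** Define

$$
\varepsilon=\frac{\kappa\delta}{32},\qquad H=\sup_{x\ge2}\big[-x\log\{1-(1-\kappa)^{x-1}\}\big]<\infty,\qquad\gamma=\kappa e^{-8H/\varepsilon}.
$$

Choose an integer $s\ge2$ with $3(1-\kappa)^s\le1/2$ and $h\{3(1-\kappa)^s\}<\varepsilon\kappa^2\gamma/32$. Put

$$
s_*=\lceil8s^2/\varepsilon\rceil+K_0+1,\qquad \eta=\min\Big\{\frac{\varepsilon\kappa^2\gamma}{32},\ \frac{(1-\kappa)^s}s,\ \frac{\kappa\gamma}{4s_*}\Big\}.
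$$

Let $\sigma$ be the number of unmatched attributes $k$ with no good item in $E_k$. Then $\sigma\le D/(\eta Nm)$. Let $\mathcal I$ be the set of the other unmatched attributes and $n=|\mathcal I|$, so that $t=n+\sigma$. It suffices to prove $n\le\sigma/\varepsilon$. Suppose instead that $\sigma<\varepsilon n$. Then $t\le(1+\varepsilon)n\le2n$.

Choose a good item $j_k\in E_k$ for each $k\in\mathcal I$. By (F1), these items use only spare columns. For a spare column $l$, put

$$
V_l=\{i\in O:\tilde a_{il}=0\},\qquad G_l=\{k\in\mathcal I:j_k\text{ uses }l\}.
$$

The union of the rectangles $V_l\times G_l$ is the set of pairs $(i,k)\in O\times\mathcal I$ with $\tilde\xi_{i,j_k}=0$. Since the $j_k$ are good, at most $\eta Nn$ of these pairs have $a_{ik}=1$.

Generate a union of at most $2n$ rectangles by drawing uniformly, in turn, $n$, $\mathcal I$, the number of rectangles, each $G_l\subseteq\mathcal I$, each size $|V_l|$, and each $V_l$. Since $n\le K=o(N)$, the cost is at most $o(Nn)+N\sum_lh(|V_l|/N)$. Apply Lemma 2 to the indicator of the union, using $p_{ik}\ge\kappa$ on $O$. With probability tending to one, for every such fit and every collection $\mathcal L$ of its spare columns,

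$$
\Big|\bigcup_{l\in\mathcal L}V_l\times G_l\Big|\le\frac{2N}\kappa\Big\{2\eta n+\sum_{l\in\mathcal L}h(|V_l|/N)\Big\}.\tag{S.9}
$$

Let $\mathcal I_0$ be the set of $k\in\mathcal I$ for which no spare column has $G_l=\{k\}$.

*Case 1: $|\mathcal I_0|\le\varepsilon n$.* For each $k\in\mathcal I\setminus\mathcal I_0$, select one column with $G_l=\{k\}$. At most $2\varepsilon n$ spare columns remain. By (S.9) and $\eta\le\varepsilon$, their rectangles cover at most $8\varepsilon Nn/\kappa$ pairs.

Since $|\mathcal I\setminus\mathcal I_0|\ge n/2$, some $k\in\mathcal I\setminus\mathcal I_0$ occurs in at most $16\varepsilon N/\kappa=\delta N/2$ of these pairs. On $O$, its selected column differs from $(\tilde\xi_{i,j_k})_i$ in at most $\delta N/2$ places. It therefore differs from $(a_{ik})_i$ in at most $(\delta/2+\eta)N\le\delta N$ places. So $k$ is matched, a contradiction.

*Case 2: $|\mathcal I_0|>\varepsilon n$.* Call $l$ *small* if $2\le|G_l|\le s$ and *large* if $|G_l|>s$.

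For large $l$, fix $s$ members of $G_l$. A subject in $V_l$ either lacks all of them or is an error on one of their items $j_k$. By (S.1),

$$
|V_l|\le\{(1-\kappa)^s+o(1)+s\eta\}N\le3(1-\kappa)^sN.
$$

By (S.9) and the choice of $s$ and $\eta$, the large rectangles cover fewer than $\varepsilon\kappa\gamma Nn/4$ pairs. We show that they must cover at least this many.

For $k\in\mathcal I$, let $Y_k$ be the number of small $l$ with $k\in G_l$. Let $X_k$ be the sum of $-\log\{1-(1-\kappa)^{|G_l|-1}\}$ over those $l$. Then $\sum_kX_k\le2nH$ and $\sum_kY_k\le2ns$. By Markov's inequality, at least $\varepsilon n/2$ attributes $k\in\mathcal I_0$ satisfy both $X_k\le8H/\varepsilon$ and $Y_k\le8s/\varepsilon$. Fix one of them.

Let $\mathcal E_k$ be the event that the subject lacks $k$ and, for each small $l$ with $k\in G_l$, masters some attribute of $G_l\setminus\{k\}$. Increasing events of independent bits are positively correlated (Harris, 1960). So for each $i\in O$, the event $\mathcal E_k$ has probability at least $\kappa e^{-X_k}\ge\gamma$.

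This event involves at most $s_*$ attributes. By (S.1), it holds for at least $(\kappa\gamma-o(1))N$ subjects in $O$. Discard those who are errors on the item $j_{k'}$ of some involved attribute $k'$. Since $s_*\eta\le\kappa\gamma/4$, at least $\kappa\gamma N/2$ subjects remain.

Each remaining subject $i$ has $\tilde\xi_{i,j_k}=0$, so $(i,k)$ lies in some rectangle $V_l\times G_l$. We cannot have $G_l=\{k\}$, because $k\in\mathcal I_0$. Nor can $l$ be small, for then some $k'\in G_l$ would have $\tilde\xi_{i,j_{k'}}=1$, forcing $\tilde a_{il}=1$. So $l$ is large.

Summing over $k$, the large rectangles cover at least $(\varepsilon n/2)(\kappa\gamma N/2)=\varepsilon\kappa\gamma Nn/4$ pairs. This contradiction completes the proof. ∎

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65.

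Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* 115.

Chen, Y., Liu, J., Xu, G. and Ying, Z. (2015). Statistical analysis of Q-matrix based diagnostic classification models. *Journal of the American Statistical Association* 110.

Chiu, C.-Y., Köhn, H.-F., Zheng, Y. and Henson, R. (2016). Joint maximum likelihood estimation for diagnostic classification models. *Psychometrika* 81.

Cui, C., Liu, Y. and Xu, G. (2025). Consistency theory of general nonparametric classification methods in cognitive diagnosis. *Psychometrika* 90.

Gu, Y., Huang, C. and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

Gu, Y. and Xu, G. (2023a). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association* 118. arXiv:2009.04096.

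Haberman, S. J. (1977). Maximum likelihood estimates in exponential response models. *Annals of Statistics* 5.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement* 25.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Xu, Z. and Gu, Y. (2026). Scalable text-embedding-informed cognitive diagnosis of large language models. arXiv:2603.14676.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Zeng, Z., Gu, Y. and Xu, G. (2023). A tensor-EM method for large-scale latent class analysis with binary responses. *Psychometrika* 88.
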